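# One Easy Coordinate Suffices: Polylogarithmic Pareto Regret in Adversarial Multi-Objective Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In an adversarial multi-objective bandit, each of $K$ arms returns a $D$-dimensional reward on each of $T$ rounds, and performance is measured by Pareto regret. Guan and Xu recently proved that an unknown coordinate with small loss does not improve the $\sqrt{KT}$ rate. They left open whether another property of the coordinates can. We show that gaps between arms can, and that they reduce the regret to a power of $\log T$.

First, suppose that the cumulative rewards of the arms at time $t$ differ by at least $\Delta t-B$ in some unknown coordinate, which may change with time. No stochastic assumption is made. We prove that the minimax Pareto regret is $\min\{\sqrt{KT},\,K/\Delta+\sqrt{KB/\Delta}\}$ up to a factor $O(D\log^4(KDT))$. One algorithm attains this without knowing $\Delta$ or $B$.

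Second, suppose only that one unknown coordinate is stochastic with a unique best arm, while an adversary controls all the others. For fixed $K$, $D$ and gap, we obtain regret $O(\log^4T)$ together with $O(\sqrt{T\log T})$ regret on every sequence. Without uniqueness the rate is $\sqrt T$ for $K\ge4$.

Policies that follow one coordinate incur regret of order $\sqrt T$ in both settings. Our algorithms use a random weighting of the coordinates and a new version of Poly-INF that exploits gaps even when the leading arm changes.

## 1 Introduction

The theory of multi-armed bandits has two characteristic rates. When rewards are drawn from fixed distributions and the best arm is separated from the rest, regret grows logarithmically with the horizon (Auer et al., 2002a). When an adversary chooses the rewards, it grows as the square root of the horizon (Auer et al., 2002b).

In multi-objective bandits (MO-MAB), rewards are vectors and are compared by Pareto dominance (Drugan and Nowé, 2013). The two regimes can then occur in the same problem. A service may have a stable cost objective, for example, and an engagement objective that follows no statistical law. A learner escapes domination by doing well in a single coordinate. One may therefore hope that Pareto regret has the rate of the easiest coordinate, even when the learner is not told which one that is.

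This hope is justified when every coordinate is stochastic. For the mean-based form of Pareto regret, Guan and Xu (2026a) obtain $O(K\log T/g^\dagger)$, where $g^\dagger$ is the largest gap between the two best arms of a coordinate. Their method certifies an arm from repeated samples and commits to it.

For adversarial rewards, the available evidence points the other way. Xu and Klabjan (2023) bound Pareto regret by the regret on a coordinate chosen in advance. Guan and Xu (2026b) call a coordinate easy when its best arm has small loss. They prove that regret of order $\sqrt{KT}$ persists even when an unknown coordinate has zero loss, so following an arbitrary coordinate is minimax optimal under that measure. They also observe that the stochastic arguments rely on fixed distributions, and they leave open whether other coordinate-level quantities matter. We ask:

> *Can a learner obtain the fast rate of an easy coordinate when it does not know the coordinate and an adversary controls the others?*

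The obstacle is that a coordinate can look easy for most of the horizon and then become hard. By that time, a learner that followed it may be far behind in the coordinate that was truly easy.

The answer is nevertheless yes, when easiness is measured by gaps. Our contributions are the following.

1. **Separation controls Pareto regret.** We define the separation of the arms for an arbitrary reward sequence and bound the regret in terms of it (Theorem 5). The bound benefits from the best coordinate for each arm and each time scale. For fixed $D$, it matches a lower bound up to logarithmic factors (Theorems 1 and 8).

2. **One stochastic coordinate is enough.** If an unknown coordinate is stochastic and has a unique best arm, polylogarithmic regret is attainable whatever the other coordinates do (Theorem 7). The easiness measure of the stochastic theory thus remains effective with $D-1$ adversarial coordinates.

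3. **The coordinates must be combined.** Every policy that follows one coordinate has regret of order $\sqrt T$ on these instances (Proposition 2). This includes the minimax optimal policies of Guan and Xu (2026b).

The results assume an oblivious adversary and a known horizon, as in that work. The first bound is linear in $K$ and $D$. The second permits arbitrary ties among suboptimal arms, and it contains a constant that is exponential in $D^2K^2$.

## 2 Problem Formulation

### 2.1 Setting and notation

Let $K\ge2$, $T\ge2$ and $D\ge1$. The adversary fixes all rewards $r^{i,t}\in[0,1]^D$ before play. On round $t$ the learner selects an arm $a_t$ and sees only $r^{a_t,t}$. Write
$$G_i(t)=\sum_{s\le t}r^{i,s},\qquad A(t)=\sum_{s\le t}r^{a_s,s},\qquad X_i(t)=G_i(t)-A(t).$$
A subscript $d$ selects a coordinate. Let $O(t)$ be the set of arms $i$ for which no arm $j$ has $G_j(t)\ge G_i(t)$ coordinatewise and $G_j(t)\ne G_i(t)$.

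We write $\mathcal P_D$ for the probability simplex and $e_d$ for its vertices, and we put
$$\Lambda=\lceil 8\log(KDT)\rceil .$$
The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

### 2.2 Regret

We use the Pareto regret of Guan and Xu (2026b),
$$R_T=\Big[\max_{i}\min_{d}X_{i,d}(T)\Big]_+ .$$
It is the largest amount by which one arm beats the learner in all coordinates at once. A minimum is at most an average. Hence every $w\ge0$ with $1/2\le\|w\|_1\le1$ satisfies
$$\min_dX_{i,d}(t)\le 2\,[w\cdot X_i(t)]_+ . \tag{1}$$

### 2.3 Mathematical form of the main question

We consider two ways in which a coordinate can be easy. The first is a property of an individual sequence. The *separation* of arm $i$ at time $t$ is
$$\sigma_i(t)=\max_{\pi\in\mathcal P_D}\ \min_{j\in O(t)\setminus\{i\}}\ \sum_d\pi_d\,|G_{i,d}(t)-G_{j,d}(t)|,$$
with $\sigma_i(t)=\infty$ if $O(t)=\{i\}$. When $D=1$, the separation of a trailing arm is its cumulative gap to the leader. In general, taking $\pi=e_d$ gives
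$$\sigma_i(t)\ge\max_d\min_{j\ne i}|G_{i,d}(t)-G_{j,d}(t)| .$$
One coordinate that tells the arms apart therefore makes the separation large.

For $\Delta>0$ and $B\ge0$, let $\mathcal S(\Delta,B)$ be the class of sequences with
$$\sigma_i(t)\ge\Delta t-B\qquad\text{for all } i \text{ and } t\le T.$$
This requires neither stationarity nor a persistent leader. Let $\mathcal V^{\rm sep}(\Delta,B)$ be the minimax value of $\mathbb E[R_T]$ over this class.

The second notion concerns only the best arm. Coordinate $d^\star$ is *stochastic with gap at least $\Delta$* if the vectors $(r^{i,t}_{d^\star})_{i\le K}$ are i.i.d. over $t$ and some arm $b$ has mean $\mu_b\ge\mu_i+\Delta$ for all $i\ne b$. The adversary may inspect the whole realization of this coordinate before it fixes the others. Let $\mathcal V^{\rm sto}(\Delta)$ be the minimax value when such a coordinate exists but $d^\star$, $b$ and the means are unknown.

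The question is whether these two values can be much smaller than $\sqrt T$.

## 3 Lower Bound Analyses

We first identify the best rate that separation could give. Make all coordinates identical. For $n$ rounds, give all arms a common random reward, and give one hidden arm an extra $\frac12\sqrt{K/n}$. Afterwards, give the hidden arm reward one and the others zero.

The common noise conceals the hidden arm under bandit feedback and forces regret of order $\sqrt{Kn}$. It also cancels from every difference between arms, so the separation is deterministic. Membership in $\mathcal S(\Delta,B)$ permits $n$ of order $\max\{K/\Delta^2,B/\Delta\}$. Accordingly, define
$$W(\Delta,B)=\min\Big\{\sqrt{KT},\ \frac K\Delta+\sqrt{\frac{KB}{\Delta}}\Big\}.$$

**Theorem 1 (Lower bound under separation).** For $T\ge K\ge2$, $D\ge1$, $0<\Delta\le1/2$ and $B\ge0$, we have $\mathcal V^{\rm sep}(\Delta,B)\ge c\,W(\Delta,B)$.

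Placing the same construction in a single coordinate shows that fixed-coordinate methods cannot approach this rate.

**Proposition 2 (Following one coordinate).** Let $T\ge K\ge2$ and $D\ge2$. Suppose that a policy uses only the rewards of one fixed coordinate. Then $\mathbb E[R_T]\ge c\sqrt{KT}$ on some sequence in $\mathcal S(1,0)$ in which every other coordinate is constant in time with gap one. If the policy draws its coordinate at random before play, the bound is $c\sqrt{KT}/D$.

**Relation to existing lower bounds.** Gerchinovitz and Lattimore (2016) used common noise to hide an arm that is best on every round, and we borrow that device. The zero-loss construction of Guan and Xu (2026b, Section 3) serves a different purpose. For fixed $K\ge4$, $D\ge2$ and large $T$, it forces regret $\Omega(\sqrt{KT})$. Each of its sequences has a coordinate that is constant in time, with reward one for $\lfloor K/2\rfloor$ arms and zero for the rest. That coordinate is stochastic with gap zero. Theorem 7 shows that this tie is essential.

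## 4 Algorithms and Upper Bound Analyses

Before play, we draw
$$w_1,\dots,w_D\ \text{ independently and uniformly from }\ \Big[\frac1{2D},\frac1D\Big]. \tag{2}$$
We then run a scalar algorithm on the rewards $w\cdot r^{i,t}$. The adversary does not know $w$. If two arms differ substantially in one coordinate, it cannot reliably use the other coordinates to make their weighted totals agree.

The resulting scalar problem is still adversarial. Its leader may change many times, and a large gap may close and reopen. By (1), we must also control the positive part of the regret. We need a scalar method that handles both requirements.

Our method, **Ratchet-INF** (Algorithm 1), takes an integer parameter $\lambda\ge1$ and works in doubling epochs. Put
$$\alpha=10^4\lambda^2\Lambda,\qquad n_k=2^{k+1}K\alpha,\qquad t_k=n_k-n_0,\qquad \beta_k=\sqrt{\alpha n_k}. \tag{3}$$
Epoch $k\ge0$ consists of the rounds $t_k<t\le t_{k+1}$.

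As in Poly-INF (Audibert and Bubeck, 2010), arm $i$ is played with probability about $\beta_k^2/y_i^2$, where $y_i$ tracks its estimated deficit. We make one change within an epoch: $y_i$ moves at half speed whenever it leaves the range it has already visited. If $y_i$ later returns, the learner keeps part of what it gained during the excursion. This gain pays for estimation error and for changes of leader. A small part of it also sets the initial probabilities of the next epoch.

Define the signed deficit
$$\Gamma_i(t)=\max_{j\ne i}w\cdot(G_j(t)-G_i(t)),$$
and let $f(t)$ be the first arm maximizing $w\cdot G_i(t)$.

**Proposition 3 (Scalar bound with a changing leader).** Fix $w\ge0$ with $\|w\|_1\le1$. With probability at least $1-1/T$, Algorithm 1 satisfies, for all $i$ and $t\le T$,
$$w\cdot X_i(t)\le\sum_{k:\,t_k<t}\min\Big\{9\beta_k\sqrt K,\ \ 4K\alpha+270\Lambda\sum_{j\ne f(t_k)}\frac{\beta_k^2}{\beta_k+\Gamma_j(t_k)}\Big\}.$$

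The bound depends on the sequence only through its gaps at the $O(\log T)$ times $t_k$. The random weight turns separation into such gaps.

**Lemma 4 (Reduction).** If $w$ is drawn as in (2), then for all $i$, $t\le T$ and $\beta\ge1$,
$$\mathbb E\Big[\frac{\mathbf 1\{f(t)\ne i\}}{\beta+[\Gamma_i(t)]_+}\Big]\le\frac{4D\Lambda}{\sigma_i(t)} .$$

### 4.1 When the arms are separated

Algorithm 2 runs Ratchet-INF with the random weight (2).

**Theorem 5 (Upper bound on Pareto regret).** On every reward sequence, Algorithm 2 with $\lambda=1$ satisfies
$$\mathbb E[R_T]\le CK\Lambda+C\sum_{k\ge1:\,t_k<T}\min\Big\{\sqrt{K\Lambda t_k},\ \ D\Lambda^3\sum_{i=1}^K\frac{t_k}{\sigma_i(t_k)}\Big\}.$$

**Corollary 6.** The same algorithm has all of the following guarantees.

1. On every sequence, $\mathbb E[R_T]\le C\sqrt{KT\Lambda}$.
2. On $\mathcal S(\Delta,B)$ with $\Delta\le1$, $\mathbb E[R_T]\le C\big(DK\Lambda^4/\Delta+\sqrt{KB\Lambda/\Delta}\big)$.
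3. If one coordinate is stochastic and its means differ pairwise by at least $\Delta$, then $\mathbb E[R_T]\le CDK\Lambda^4/\Delta$.
4. Take any sequence whose coordinate $d$ lies in $[0,1-\theta]$. Draw $\xi_1,\dots,\xi_K$ independently and uniformly from $[0,\theta]$, once, and add $\xi_i$ to $r^{i,t}_d$ for all $t$. Then $\mathbb E[R_T]\le CDK\Lambda^4/\theta$, where the expectation includes the offsets.

The last statement shows that hard instances are fragile. Random constant offsets in a single unknown coordinate make any sequence easy on average.

### 4.2 When only the best arm is separated

Now suppose that one coordinate is stochastic with a unique best arm $b$, and allow ties among the other arms. Several of those arms may stay close in every coordinate and lead under $w$. The weighted regret can then be of order $\sqrt T$, so (1) alone is insufficient.

The regret against $b$ itself remains polylogarithmic. Near the end of the horizon there are two cases. If the learner's cumulative vector is close to that of $b$, it is far from every other arm, and playing $b$ preserves its small regret. Otherwise the learner has a large lead over $b$ in some coordinate. It can then afford a short period on $b$, which carries it past the tied arms in the stochastic coordinate.

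Algorithm 3 carries out this plan without knowing the coordinate. It tries the coordinates in turn and stops as soon as some weight certifies a lead over all arms that could still dominate it.

**Theorem 7 (One stochastic coordinate).** Let $K,D\ge2$, let $\lambda\ge8$ be an integer, and put $C_\lambda=\lambda^{CD^2K^2}$. On every reward sequence, Algorithm 3 satisfies
$$\mathbb E[R_T]\le C_\lambda\sqrt{T\Lambda}.$$
If some coordinate is stochastic with gap at least $8/\lambda$, it also satisfies
$$\mathbb E[R_T]\le C\lambda^3D^2K\Lambda^4+C_\lambda\Lambda .$$

Asymptotically, no knowledge of the gap is needed. Take $\lambda=8+\lceil\log\log(3T)\rceil$. For fixed $K$ and $D$, the regret is then $O(\sqrt T\log T)$ on every sequence and $O(\log^5T)$ for every fixed positive gap.

| Reward sequences | Any fixed-coordinate policy | Attainable |
|---|---|---|
| Separated, $\mathcal S(\Delta,0)$ | $\Omega(\sqrt T)$ | $O(\log^4T)$, Corollary 6 |
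| One stochastic coordinate, gap $\Delta>0$ | $\Omega(\sqrt T)$ | $O(\log^4T)$, Theorem 7 |
| One stochastic coordinate, gap zero | $\Omega(\sqrt T)$ | $\Theta(\sqrt T)$, Guan and Xu (2026b) |

*Table 1: Worst-case Pareto regret for fixed $K\ge4$, $D\ge2$ and $\Delta$.*

Combining the upper and lower bounds answers the question of Section 2.3.

**Theorem 8 (Minimax rates).**

1. For $T\ge K\ge2$, $D\ge1$, $0<\Delta\le1/2$ and $B\ge0$,
$$c\,W(\Delta,B)\le\mathcal V^{\rm sep}(\Delta,B)\le CD\Lambda^4\,W(\Delta,B).$$
2. Fix $K\ge4$, $D\ge2$ and $\Delta\in[0,1]$. As $T\to\infty$, the value $\mathcal V^{\rm sto}(\Delta)$ is $O(\log^4T)$ if $\Delta>0$ and $\Theta(\sqrt T)$ if $\Delta=0$.

## 5 Conclusions and Future Work

An unknown easy coordinate can be exploited against an adversary, provided that it distinguishes the arms or at least singles out the best one. Small loss does not ensure this, because several arms can have equally small loss. Under separation, a random weighting obtains the fast rate without identifying any coordinate.

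We do not know whether the factor $D$ in Theorem 5 is necessary, or what the optimal power of $\log T$ is. It is also open whether the constant in Theorem 7 can be made polynomial. Finally, our proofs require the rewards to be independent of the random weight, so they do not cover adaptive adversaries.

## A Technical appendices and supplementary material

Appendix A.1 discusses earlier work, and Appendix A.2 proves the lower bounds. Appendix A.3 specifies the algorithms. Appendices A.4–A.6 prove the upper bounds and the minimax theorem.

### A.1 Related work

**Multi-objective bandits.** Xu and Klabjan (2023) reduce Pareto regret to the regret on one coordinate. Their algorithm for an unknown regime also follows one coordinate, so Proposition 2 applies to it. Guan and Xu (2026b) supply the regret definition used here and the comparison with fixed weights behind (1). The gap in Theorem 7 is the easiness measure of Guan and Xu (2026a), who assume that all coordinates are stochastic and sum per-round Pareto gaps. We know of no earlier polylogarithmic guarantee when the easy coordinate is unknown and the others are adversarial.

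**Scalar bandits with gaps.** Bubeck and Slivkins (2012) and Auer and Chiang (2016) combine stochastic and adversarial guarantees. Seldin and Slivkins (2014) and Pogodin and Lattimore (2019) treat adversarial sequences in which one arm eventually leads by a linear margin. Zimmert and Seldin (2021) bound pseudo-regret under a self-bounding condition. Proposition 3 differs in allowing a different leader at every checkpoint and in controlling realized regret. The form of $W(\Delta,B)$ is familiar from corrupted stochastic bandits (Zimmert and Seldin, 2021; Ito, 2021).

**Techniques.** Favoring one comparator at the expense of the others appears in Even-Dar et al. (2008), Kapralov and Panigrahy (2011) and Lattimore (2015). Agarwal et al. (2017) and Lee et al. (2020) obtain negative regret terms from record values of inverse probabilities. Our two-sided ratchet builds on that idea. Omitting one arm from the stability term follows the analysis of Tsallis-INF. Lemma 4 is an isolation argument in the tradition of Mulmuley et al. (1987), Kalai and Vempala (2005) and Beier and Vöcking (2006). Random scalarizations have also been used to explore Pareto fronts (Zhang and Golovin, 2020).

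### A.2 Lower-bound analysis

**Proof of Theorem 1.** Put
$$n=\big\lfloor\min\{T,\max\{K/(4\Delta^2),B/\Delta\}\}\big\rfloor\ge K,\qquad \eta=\tfrac12\sqrt{K/n}\le\tfrac12 .$$
Let $Z_t$ be i.i.d. with density $g(z)=4\sin^2(2\pi z)$ on $[0,1/2]$. Under $P_I$, every coordinate of $r^{i,t}$ equals $Z_t+\eta\mathbf 1\{i=I\}$ for $t\le n$, and equals $\mathbf 1\{i=I\}$ afterwards. Under $P_0$, all arms receive $Z_t$.

Under $P_I$ we have $O(t)=\{I\}$, and for $j\ne I$,
$$\sigma_j(t)=\eta\min\{t,n\}+[t-n]_+ .$$
The definition of $n$ gives either $\eta\ge\Delta$ or $\Delta n\le B$. In both cases every realization lies in $\mathcal S(\Delta,B)$.

Let $n'=\lceil n/2000\rceil$ and $m=\lfloor3n'/(2K)\rfloor$. Let $N_i$ count the pulls of arm $i$ in the first $n'$ rounds. Fewer than $2K/3$ arms can have $N_i>m$. Hence some $I$ satisfies $P_0(N_I\le m)\ge1/3$.

The learner sees one reward per round, so we may generate its observations from an independent list of samples for each arm. The event $\{N_I\le m\}$ depends on list $I$ only through its first $m$ entries. Total variation is at most the $L^2$ distance between square-root densities, and the square of this distance is subadditive over products. Therefore
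$$|P_I(N_I\le m)-P_0(N_I\le m)|\le\sqrt m\,\eta\,\|(\sqrt g)'\|_2=2\pi\eta\sqrt m .$$
If $m=0$, the right side is zero. If $m\ge1$, then $n'\ge2$, so $n'\le n/1000$ and $m\eta^2\le3/8000$. The right side is then below $1/6$.

Thus $P_I(N_I\le3n'/4)\ge1/6$. Since $R_T\ge\eta(n'-N_I)$, we obtain
$$\mathbb E_I[R_T]\ge\eta n'/24\ge c\sqrt{Kn}\ge c\,W(\Delta,B).$$
Averaging over the $Z_t$ yields a deterministic sequence with this regret. ∎

**Proof of Proposition 2.** Apply the construction with $n=T$ in the coordinate that the policy uses. In every other coordinate, give arm $I$ reward one and all other arms zero. This does not affect the policy's actions. The sequence lies in $\mathcal S(1,0)$, and $R_T\ge\eta(n'-N_I)$ still holds. For a random coordinate, condition on the most likely choice, which has probability at least $1/D$. ∎

### A.3 Algorithm specifications

In addition to (3), put
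$$\kappa=6\sqrt{\Lambda/\alpha}=0.06/\lambda,\qquad \epsilon=\lceil50\sqrt{K\alpha T}\rceil .$$

#### A.3.1 Ratchet-INF

**Algorithm 1.** The inputs are $\lambda$ and a weight $w\ge0$ with $\|w\|_1\le1$. The scalar losses are $\ell_{i,t}=1-w\cdot r^{i,t}\in[0,1]$. Start with $\Sigma_i=0$ for every arm. In epoch $k=0,1,\dots$, do the following.

1. Set $n=n_k$, $\beta=\beta_k$, $\gamma=\alpha/n$ and $H_i=\Sigma_i/(12\Lambda)$. Find $h>-\min_iH_i$ with $\sum_i\beta^2/(H_i+h)^2=1$. Set $y_i=\overline y_i=\underline y_i=H_i+h$.
2. On each round $t$ of the epoch:
   - Put $p_i=\beta^2/y_i^2$ and $q_i=(1-K\gamma)p_i+\gamma$.
   - Draw $a_t\sim q$ and put $\hat\ell_i=\ell_{i,t}\mathbf 1\{a_t=i\}/q_i$.
   - Let $\Phi_i(z)=z+\max\{z,\overline y_i\}+\min\{z,\underline y_i\}$. Find $\delta$ and positive numbers $y_i'$ such that
   $$\Phi_i(y_i')=\Phi_i(y_i)+\hat\ell_i-\delta\ \text{ for all } i,\qquad \sum_i\beta^2/(y_i')^2=1. \tag{4}$$
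   - Replace $(y_i,\overline y_i,\underline y_i)$ by $(y_i',\max\{y_i',\overline y_i\},\min\{y_i',\underline y_i\})$.
3. Add $[\overline y_i-2\beta]_+$ to $\Sigma_i$.

The update is well defined. Each $\Phi_i$ is continuous and increasing, with slopes one or two. Solve the first equations in (4) for $y_i'$ as functions of $\delta$. On the range where all $y_i'$ are positive, the sum in (4) increases continuously from $0$ to $\infty$. So $\delta$ exists and is unique, and the same argument applies to $h$.

If $\delta<0$, every $y_i$ increases. If $\delta>\hat\ell_{a_t}$, every $y_i$ decreases. Both contradict the normalization, so
$$0\le\delta\le\hat\ell_{a_t}.$$
We also have $y_i\ge\beta\ge2\alpha$ and $K\gamma\le1/2$.

The algorithm records the estimates
$$\hat G_{i,d}(t)=t-\sum_{s\le t}(1-r_d^{i,s})\,\mathbf 1\{a_s=i\}/q_{i,s}.$$
For $t$ in epoch $k$, let $\overline y_i^{(l)}$ be the final value of $\overline y_i$ in epoch $l<k$, and its value after round $t$ when $l=k$. Define
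$$M_i(t)=\sum_{l\le k}\overline y_i^{(l)},\qquad \Sigma_i(t)=\sum_{l\le k}[\overline y_i^{(l)}-2\beta_l]_+ ,$$
with $\Sigma_i(0)=0$. Both quantities are observable and nondecreasing in $t$.

#### A.3.2 The multi-objective algorithms

**Algorithm 2.** Draw $w$ as in (2) and run Algorithm 1.

**Algorithm 3.** Put $\rho=144D^2(1+\lambda)^D$ and $\overline S=\epsilon\rho^{DK^2}$. If $T<4\lambda\overline S$, run Algorithm 2 on all rounds. Otherwise proceed as follows.

1. *Choose a scale.* Run Algorithm 2 until $T_0=T-\overline S$. List the numbers $M_i(T_0)$, and the numbers $|\hat G_{i,d}(T_0)-\hat G_{j,d}(T_0)|$ for $i<j$ and all $d$. There are fewer than $DK^2$ of them. Choose $u\in\{\epsilon\rho^m:0\le m<DK^2\}$ such that none lies in $(u,\rho u]$. Put $s_j=12D(1+\lambda)^ju$ for $0\le j\le D$, and $S=s_D$.

2. *Find the remaining threats.* Continue Algorithm 2 until $T_1=T-S$. Set
$$U_{i,d}=\hat G_{i,d}(T_1)-A_d(T_1)+\kappa M_i(T_1),\qquad N=\{i:\min_dU_{i,d}>-S\}.$$

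3. *Look for a champion.* Call $i$ a champion if some coordinate $d$ satisfies $\hat G_{i,d}(t)-\hat G_{j,d}(t)\ge2t/\lambda$ for all $j\ne i$ and all $n_0\le t\le T_1$. If $N$ contains a champion, play it on all remaining rounds.

4. *Try the coordinates.* Otherwise run stages $j=1,\dots,D$. Stage $j$ lasts $s_j-s_{j-1}=\lambda s_{j-1}$ rounds. On each round, play a uniformly random arm with probability $1/\lambda$, and otherwise play an arm maximizing $\hat G_{i,j}(T_1)$. If $q$ is the resulting distribution, add $r_d^{i,t}\mathbf 1\{a_t=i\}/q_i-r_d^{a_t,t}$ to each $U_{i,d}$.

5. *Stop on a certificate.* Before the first stage and after each stage, test whether some $v\in\mathcal P_D$ has $v\cdot U_i\le-2\epsilon$ for all $i\in N$. At the first success, abandon the stages and run a fresh copy of Algorithm 1 until round $T$, with weight $v$ and the same parameters. If every test fails, finish with arm 1.

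### A.4 Upper bounds when the arms are separated

#### A.4.1 One epoch

We use the following form of Freedman's (1975) inequality. Suppose that a martingale starts at zero, has increments of absolute value at most $x$, and has total conditional variance at most $V$. Then, with probability at least $1-2e^{-\Lambda}$, its absolute value never exceeds $\sqrt{2V\Lambda}+\frac23x\Lambda$.

For an epoch with parameters $\beta$ and $H$, define
$$\phi=\min\Big\{2\beta\sqrt K,\ \min_f\sum_{j\ne f}\min\{2\beta,\beta^2/H_j\}\Big\}.$$

**Lemma 9 (Epoch inequalities).** Fix $w$. There is an event $\mathcal E$ of probability at least $1-1/T$ on which the following hold for all arms $i,j$ after every round $t\le T$. Sums run from the start of the current epoch through round $t$.

(a) $|\sum(\hat\ell_i-\ell_i)|\le\kappa\min\{\overline y_i,n\}$. The same bound holds for the estimates of the losses $1-r_d^{i,s}$, for every $d$.

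(b) $\sum(\ell_{a_s}-\ell_i)\le3H_i+3\phi+4K\alpha-\frac12[\overline y_i-2\beta]_+$.

(c) $\sum(\ell_i-\ell_j)\le4\overline y_i-\frac12\overline y_j+3H_j$.

**Proof.** For a positive vector $z$, put
$$Q_i(z)=z_i-2\beta+\sum_j\frac{\beta^2}{z_j}=\frac{(z_i-\beta)^2}{z_i}+\sum_{j\ne i}\frac{\beta^2}{z_j}\ \ge\ [z_i-2\beta]_+ .$$

*Step 1: a pathwise inequality.* Consider a round on which arm $a$ is played, and put $p_j'=\beta^2/(y_j')^2$. Using the values of $\overline y_j$ and $\underline y_j$ before the round, define
$$\Psi_j(z)=\frac{\beta^2}{z}+\frac{\beta^2}{\max\{z,\overline y_j\}}+\frac{\beta^2}{\min\{z,\underline y_j\}}.$$
Its derivative is $-(\beta^2/z^2)\Phi_j'(z)$ almost everywhere. Since $p_j-\beta^2/z^2$ increases with $z$, equation (4) gives
$$p_j(\hat\ell_j-\delta)+\Psi_j(y_j')-\Psi_j(y_j)=\int_{y_j}^{y_j'}\Big(p_j-\frac{\beta^2}{z^2}\Big)\Phi_j'(z)\,dz\le(p_j-p_j')(\hat\ell_j-\delta).$$
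Summing over $j$ yields
$$p\cdot\hat\ell-\delta+\sum_j\big(\Psi_j(y_j')-\Psi_j(y_j)\big)\le\zeta,\qquad \zeta:=(p_a-p_a')\hat\ell_a\ge0 .$$
By (4), $\hat\ell_i-\delta$ is the change in $y_i+\overline y_i+\underline y_i$. Also $\ell_a=q\cdot\hat\ell\le p\cdot\hat\ell+\gamma\hat\ell_a$. Let $y^0$ be the initial vector of the epoch. Summing over rounds gives
$$\sum(\ell_{a_s}-\ell_i)\le3Q_i(y^0)-Q_i(y)-Q_i(\overline y)-Q_i(\underline y)+\sum(\zeta+\gamma\hat\ell_{a_s})+\sum(\hat\ell_i-\ell_i). \tag{5}$$

*Step 2: the initial term.* Let $p$ be the initial distribution. Averaging $y_j^0=H_j+h$ under $p$ gives $h=\beta\sum_j\sqrt{p_j}-p\cdot H$. Hence
$$Q_i(y^0)=H_i-2\beta+\sum_j\big(2\beta\sqrt{p_j}-p_jH_j\big).$$
The sum is at most $2\beta\sqrt K$, and its $j$th term is at most $\min\{2\beta,\beta^2/H_j\}$. The term $-2\beta$ cancels any one summand. Thus
$$Q_i(y^0)\le H_i+\phi. \tag{6}$$

*Step 3: the stability term.* We have $y_a'-y_a\le\hat\ell_a$, so convexity gives $p_a-p_a'\le2p_a\hat\ell_a/y_a$. Since $q_a\ge p_a/2$, it follows that $\zeta\le4/(q_ay_a)$. Moreover,
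$$1/q_j\le\min\{2y_j^2/\beta^2,\ n/\alpha\}\le\sqrt2\,y_j/\alpha, \tag{7}$$
where the last step bounds a minimum by a geometric mean. In particular $\zeta\le1$.

Fix any arm $i$. Each outcome $a=j\ne i$ contributes at most $4/y_j$ to the conditional mean of $\zeta$. For the outcome $a=i$ there are two cases.

- If $p_i\le1/2$, then $\sqrt{p_i}\le\sum_{j\ne i}\sqrt{p_j}$. The contribution is at most $4/y_i\le4\sum_{j\ne i}1/y_j$.
- If $p_i>1/2$, then $\delta\le\hat\ell_i\le4$. For $j\ne i$ we have $y_j'\ge y_j-4\ge y_j/2$, so $p_j'-p_j\le64\beta^2/y_j^3\le64/y_j$. Therefore $\zeta\le256\sum_{j\ne i}1/y_j$.

The variable $Z=\zeta+\gamma\hat\ell_a$ thus lies in $[0,2]$, and its conditional mean $\bar Z$ is at most $260\sum_{j\ne i}1/y_j+K\gamma$ for every $i$. Because $e^{Z/2}\le1+Z$, the process $\exp\sum(Z/2-\bar Z)$ is a supermartingale. By Ville's maximal inequality, with probability at least $1-e^{-\Lambda}$ we have $\sum Z\le2\sum\bar Z+2\Lambda$ throughout the epoch. Using $n=\beta^2/\alpha$, we obtain
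$$\sum(\zeta+\gamma\hat\ell_{a_s})\le\frac{520}{\alpha}Q_i(\underline y)+3K\alpha . \tag{8}$$

*Step 4: estimation error.* Let $\nu$ be the largest value of $1/q_i-1$ used so far in the epoch. It is predictable and lies in $[\gamma,1/\gamma]$. The martingale increment $\hat\ell_i-\ell_i$ has conditional variance at most $\nu$ and absolute value at most $1+\nu$.

For each level $2^m\gamma$, stop the martingale before $\nu$ first exceeds that level, and apply Freedman's inequality. Selecting the level in $[\nu,2\nu)$ gives
$$\Big|\sum(\hat\ell_i-\ell_i)\Big|\le2\sqrt{n\nu\Lambda}+\tfrac23(1+2\nu)\Lambda\le3\sqrt{n\nu\Lambda}+\Lambda . \tag{9}$$
The second inequality uses $\nu\le n/\alpha$. The same argument applies to each coordinate loss.

There are at most $T$ epochs, and each needs at most $2/\gamma\le4KT$ levels. Let $\mathcal E$ be the event that all the concentration bounds in Steps 3 and 4 hold. Its complement has probability at most $17K^2DT^2e^{-\Lambda}\le1/T$.

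By (7), $\nu\le\min\{2\overline y_i^{\,2}/\beta^2,n/\alpha\}$. Substituting this in (9), and using $\min\{\overline y_i,n\}\ge\alpha$, proves (a).

We also need a bound in terms of $Q_i$. If $\overline y_i\ge2\beta$, then $\overline y_i\le4Q_i(\overline y)$, and (a) bounds the error by $4\kappa Q_i(\overline y)$. If $\overline y_i<2\beta$, then $q_i>1/8$ on every round so far. On those rounds,
$$1/q_i-1\le8(1-p_i+K\gamma),\qquad \sqrt{1-p_i}\le\sum_{j\ne i}\beta/y_j\le Q_i(\underline y)/\beta .$$
The right side of (9) is then at most
$$3\sqrt{8\Lambda/\alpha}\,Q_i(\underline y)+3\sqrt{8K\alpha\Lambda}+\Lambda.$$
In both cases,
$$\Big|\sum(\hat\ell_i-\ell_i)\Big|\le4\kappa Q_i(\overline y)+2\kappa Q_i(\underline y)+K\alpha . \tag{10}$$

*Step 5: conclusion.* Insert (6), (8) and (10) into (5). Since $4\kappa\le1/2$ and $520/\alpha+2\kappa\le1$, we obtain (b).

For (c), subtract the summed updates (4) for arms $i$ and $j$. Both $\delta$ and $h$ cancel, leaving
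$$\sum(\hat\ell_i-\hat\ell_j)\le3\overline y_i-\overline y_j+3H_j.$$
Now apply (a) to both arms. ∎

#### A.4.2 Combining the epochs

**Proof of Proposition 3.** Work on $\mathcal E$. Let $\phi_k$ be the value of $\phi$ in epoch $k$, and put $c_k=3\phi_k+4K\alpha$. Since $\beta_k\sqrt K\ge\sqrt2K\alpha$ and $\beta_{k+1}=\sqrt2\beta_k$,
$$c_k\le9\beta_k\sqrt K,\qquad\sum_{l\le k}c_l\le31\beta_k\sqrt K . \tag{11}$$
There are at most $\Lambda$ epochs, so
$$3\sum_{l\le k}H_i^{(l)}\le\Sigma_i(t_k)/4.$$
Summing Lemma 9(b) therefore gives, for $t$ in epoch $k$,
$$w\cdot X_i(t)\le\sum_{l\le k}c_l-\tfrac14\Sigma_i(t). \tag{12}$$

Next sum Lemma 9(c) over the epochs $l<k$. The terms involving $j$ total at most $-\Sigma_j(t_k)/2+\Sigma_j(t_k)/4\le0$. Since $8\sum_{l<k}\beta_l\le20\beta_k$, we get
$$\Gamma_i(t_k)\le4\Sigma_i(t_k)+20\beta_k=48\Lambda H_i^{(k)}+20\beta_k . \tag{13}$$
It follows that
$$\min\{2\beta_k,\beta_k^2/H_j^{(k)}\}\,\big(\beta_k+\Gamma_j(t_k)\big)\le90\Lambda\beta_k^2 .$$
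For $j\ne f(t_k)$ we have $\Gamma_j(t_k)\ge0$. Taking $f=f(t_k)$ in the definition of $\phi_k$ gives
$$c_k\le4K\alpha+270\Lambda\sum_{j\ne f(t_k)}\frac{\beta_k^2}{\beta_k+\Gamma_j(t_k)} . \tag{14}$$
Equations (11), (12) and (14) prove the proposition. ∎

#### A.4.3 Averaging over the weight

**Proof of Lemma 4.** Assume $\sigma_i(t)>0$, since otherwise there is nothing to prove. All weights are positive, so $f(t)\in O(t)$. This settles the case $\sigma_i(t)=\infty$.

Otherwise, let $\pi$ attain the maximum defining $\sigma_i(t)$. The function
$$g(w)=[\Gamma_i(t)]_+=\max_jw\cdot(G_j(t)-G_i(t))$$
is convex and takes values in $[0,t]$. Its gradient is $G_{f(t)}(t)-G_i(t)$ almost everywhere. Hence, almost surely,
$$\sigma_i(t)\,\mathbf 1\{f(t)\ne i\}\le\sum_d\pi_d\,|\partial_dg(w)| .$$
Fix all weights except $w_d$. Then $g$ is monotone on each of at most two intervals, and $w_d$ has density $2D$. Changing variables on each interval gives
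$$\mathbb E\Big[\frac{|\partial_dg|}{\beta+g}\Big]\le4D\int_0^t\frac{dx}{\beta+x}\le4D\Lambda .$$
Averaging over $\pi$ completes the proof. ∎

**Proof of Theorem 5.** Condition on $w$, and apply (1) and Proposition 3. The failure event contributes at most one to the expected regret. Epoch zero contributes $O(K\Lambda)$.

For $k\ge1$ we have $\beta_k^2\le2\alpha t_k$. The first term of the minimum is therefore $O(\sqrt{K\Lambda t_k})$. By Lemma 4, the second term has expectation at most
$$CK\Lambda+CD\Lambda^3\sum_it_k/\sigma_i(t_k).$$
At least $K-1$ arms have $\sigma_i(t_k)\le t_k$, so the sum absorbs $CK\Lambda$. Finally, the expectation of a minimum is at most the minimum of the expectations. ∎

For a stochastic coordinate, Hoeffding's inequality and a union bound show that, with probability at least $1-1/T$,
$$\Big|\sum_{t\in J}r_{d^\star}^{i,t}-\mu_i|J|\Big|\le\sqrt{\Lambda|J|}\qquad\text{for all arms } i \text{ and intervals } J\subseteq[T]. \tag{15}$$

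**Proof of Corollary 6.** For part 1, sum the first terms in Theorem 5 geometrically. If $T<K\Lambda$, use $R_T\le T$ instead.

For part 2, use the first term when $t_k\le2B/\Delta$. At all later checkpoints $\sigma_i(t_k)\ge\Delta t_k/2$, and we use the second term.

For part 3, inequality (15) gives
$$\sigma_i(t)\ge\Delta t-2\sqrt{\Lambda t}\ge\Delta t/2-2\Lambda/\Delta,$$
so part 2 applies.

For part 4, condition on $w$ and on all offsets except $\xi_i$. Then $\Gamma_i(t)$ is affine in $\xi_i$ with slope $-w_dt$, so its density is at most $2D/(\theta t)$. On $\{f(t)\ne i\}$ it lies in $[0,t]$. The expectation in Lemma 4, now also taken over the offsets, is therefore at most $2D\Lambda/(\theta t)$. Repeat the proof of Theorem 5 with this bound. ∎

### A.5 Upper bounds when only the best arm is separated

#### A.5.1 Further properties of Ratchet-INF

We need three more consequences of the epoch analysis. The first two imply that an arm is estimated poorly only if the learner is well ahead of it. The third bounds the regret against one arm using only that arm's signed deficit.

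**Lemma 10.** Suppose $T\ge n_0$. On $\mathcal E$, the following hold for all $i$, $d$ and $t\le T$.

(a) $|\hat G_{i,d}(t)-G_{i,d}(t)|\le\kappa M_i(t)$. For $t\ge n_0$, the error is also at most $t/(4\lambda)$.

(b) $w\cdot X_i(t)\le\epsilon-M_i(t)/4$.

(c) $\displaystyle w\cdot X_i(t)\le CK\alpha\Lambda+CK\Lambda\sum_{k\ge1:\,t_k<t}\frac{\beta_k^2}{\beta_k+|\Gamma_i(t_k)|}$.

**Proof.** For (a), sum Lemma 9(a) over epochs. If $t\ge n_0$ lies in epoch $k$, then $\sum_{l\le k}n_l=2t_k+n_0\le3t$, and $3\kappa\le1/(4\lambda)$.

For (b), combine (11) and (12) with $M_i(t)\le\Sigma_i(t)+7\beta_k$ and $\beta_k^2\le2\alpha T$.

For (c), let $k_0$ be the last index with $t_{k_0}<t$ and $\Gamma_i(t_{k_0})\ge600\beta_{k_0}\sqrt K$, if there is one. By (13) and (11),
$$\tfrac14\Sigma_i(t)\ge36\beta_{k_0}\sqrt K\ge\sum_{l\le k_0}c_l .$$
Thus only the epochs after $k_0$ contribute to (12). If there is no such index, we retain all epochs. Each retained epoch falls into one of two cases.

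- If $|\Gamma_i(t_k)|<600\beta_k\sqrt K$, then (11) gives $c_k\le CK\beta_k^2/(\beta_k+|\Gamma_i(t_k)|)$.
- Otherwise $\Gamma_i(t_k)<0$. Then $i=f(t_k)$ and $\Gamma_j(t_k)\ge|\Gamma_i(t_k)|$ for all $j\ne i$, so (14) gives the required bound.

Epoch zero contributes $O(K\alpha)$. ∎

#### A.5.2 Proof of Theorem 7

Since $\rho\le\lambda^{CD}$, the constant $C_\lambda$ absorbs $\rho^{DK^2}$ and any fixed polynomial in $K$, $D$ and $\lambda$.

*Short horizons.* Suppose $T<4\lambda\overline S$. Then $\mathbb E[R_T]\le2\epsilon+1$. This follows from (1) and Lemma 10(b) when $T\ge n_0$, and from $T\le\epsilon$ otherwise. Moreover,
$$\epsilon^2\le CK\alpha T\le CK\alpha\lambda\rho^{DK^2}\epsilon ,$$
so $\epsilon\le C_\lambda\Lambda$. Both claims follow.

From now on assume $T\ge4\lambda\overline S$. The definitions give
$$\epsilon\le u\le S,\qquad \rho u=12DS\le\overline S\le\frac{T}{4\lambda},\qquad n_0\le\frac{3T}4\le T_0\le T_1 . \tag{16}$$

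*The worst-case bound.* On $\mathcal E$, we have $w\cdot X_i(T_1)\le\epsilon$. The last $S$ rounds add at most $S$. By (1), $\mathbb E[R_T]\le4\overline S+1$, which proves the first claim.

*The events used for the second claim.* Fix a sequence satisfying (15) with gap at least $8/\lambda$. We work on the intersection of $\mathcal E$ with three further events:

- the estimation error accumulated in each $U_{i,d}$ during the stages never exceeds $\epsilon$ in absolute value;
- each stage $j$ has at most $s_{j-1}+\epsilon$ uniformly sampled rounds;
- the fresh copy of Algorithm 1, if started, has weighted regret at most $\epsilon$.

The first follows from Freedman's inequality with $x=K\lambda$ and $V=K\lambda T$. The second follows from Hoeffding's inequality. The third follows from Lemma 10(b), conditionally on the history at the restart. The failure probabilities total $O(1/T)$, including that of (15). They contribute $O(1)$ to the expected regret.

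Write $M_i=M_i(T_1)$. At time $T_1$, Lemma 10(a) gives
$$X_{i,d}\le U_{i,d}\le X_{i,d}+2\kappa M_i . \tag{17}$$
During the stages, both inequalities hold with an additional error $\epsilon$.

Every arm outside $N$ has $X_{i,d}(T_1)\le-S$ in some coordinate. It cannot contribute to $R_T$, whatever is played later. We may therefore restrict attention to $N$ and assume that it is nonempty.

*Step 1: arms in $N$ are close to one another.* Let $i\in N$. By (17) and $2\kappa\le1/8$, every coordinate satisfies
$$X_{i,d}(T_1)\ge-S-M_i/8.$$
Comparing with Lemma 10(b) gives $M_i/8\le\epsilon+S$. Hence $M_i\le16S$, and $X_{i,d}(T_1)\ge-3S$ for all $d$.

Since $w\cdot X_i(T_1)\le\epsilon$ and $w_d\ge1/(2D)$, we also have $X_{i,d}(T_1)\le8DS$. Therefore
$$|G_{i,d}(T_1)-G_{j,d}(T_1)|\le11DS\qquad\text{for all } i,j\in N\text{ and all } d. \tag{18}$$

*Step 2: the case of a champion.* Suppose that $i\in N$ is a champion through coordinate $d$. By Lemma 10(a), it leads every other arm in that coordinate by at least $t/\lambda$ for all $n_0\le t\le T_1$. By (16), $T_1/\lambda>11DS$, so (18) forces $N=\{i\}$. Playing $i$ leaves $X_i$ unchanged. Hence
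$$R_T\le2\,[w\cdot X_i(T_1)]_+ .$$

The champion and $T_1$ are random, so we bound this expression by a function of $w$ alone. For each $d$, let $b_d$ be the first arm maximizing $G_{i,d}(n_0)$. Let $\mathcal K_d$ be the set of $k\ge1$ with $t_k<T$ at which $b_d$ leads all other arms in coordinate $d$ by at least $t_k/\lambda$. These objects depend only on the sequence. Put
$$Y_d=CK\alpha\Lambda+CK\Lambda\sum_{k\in\mathcal K_d}\frac{\beta_k^2}{\beta_k+|\Gamma_{b_d}(t_k)|}.$$
A champion through $d$ must equal $b_d$, and every $k\ge1$ with $t_k<T_1$ then belongs to $\mathcal K_d$. Lemma 10(c) gives $R_T\le2\sum_dY_d$ in this case.

For $k\in\mathcal K_d$, the deficit $\Gamma_{b_d}(t_k)$ decreases in $w_d$ with slope at most $-t_k/\lambda$. It takes values in $[-t_k,t_k]$. A change of variables gives
$$\mathbb E\Big[\frac1{\beta_k+|\Gamma_{b_d}(t_k)|}\Big]\le\frac{4D\lambda\Lambda}{t_k}.$$
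Using $\beta_k^2\le2\alpha t_k$, we conclude that
$$\mathbb E\sum_dY_d\le C\lambda^3D^2K\Lambda^4.$$

It remains to prove that $R_T=0$ when $N$ contains no champion. For $t\ge n_0$ we have $2\sqrt{\Lambda t}\le t/\lambda$. By (15) and Lemma 10(a), arm $b$ is therefore a champion through $d^\star$. Thus $b\notin N$ in the remaining case.

*Step 3: arms in $N$ nearly agree in the stochastic coordinate.* Let $i,j\in N$ and put
$$g(t)=|G_{i,d^\star}(t)-G_{j,d^\star}(t)|.$$
By (15), $g(t)$ is within $u$ of $|\mu_i-\mu_j|t$ for all $t\le T$. With (18), this gives $g(T_0)\le11DS+2u$.

Both $M_i(T_0)$ and $M_j(T_0)$ are at most $16S<\rho u$. By the choice of $u$, both are at most $u$. The estimate of $g(T_0)$ is thus accurate to within $u$, and it is at most $11DS+3u\le\rho u$. By the choice of $u$ again, this estimate is at most $u$.

It follows that $g(T_0)\le2u$ and $|\mu_i-\mu_j|T_0\le3u$. Since $T_1\le4T_0/3$,
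$$|X_{i,d^\star}(T_1)-X_{j,d^\star}(T_1)|=g(T_1)\le5u . \tag{19}$$

*Step 4: some test succeeds.* First suppose that $X_{i,d^\star}(T_1)\ge6D\epsilon$ for all $i\in N$. Take $v=w-w_{d^\star}e_{d^\star}$. By (17) and Lemma 10(b),
$$v\cdot U_i\le\epsilon-M_i/4-3\epsilon+2\kappa M_i\le-2\epsilon .$$
Since $0<\|v\|_1\le1$, the normalized vector passes the initial test.

Otherwise, (19) gives $X_{i,d^\star}(T_1)\le6D\epsilon+5u\le s_0$ for all $i\in N$. Put $j=d^\star$ and suppose that no test succeeds before stage $j$. The earlier stages last $s_{j-1}-s_0$ rounds. Hence $X_{i,d^\star}\le s_{j-1}$ when stage $j$ begins.

During this stage the learner plays $b$, except on at most $s_{j-1}+\epsilon$ rounds. The stage lasts $\lambda s_{j-1}$ rounds, so by (15) arm $b$ gains at least $8s_{j-1}-\epsilon$ on each $i\in N$ in coordinate $d^\star$. At the end of the stage,
$$X_{i,d^\star}\le-6s_{j-1}+2\epsilon,\qquad w\cdot X_i\le\epsilon-M_i/4+(s_j-s_0)\le s_j-M_i/4 .$$
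Take $v=e_{d^\star}+w/\lambda$. We have $\|v\|_1\le2$, $s_j/\lambda\le2s_{j-1}$ and $4\kappa\le1/(4\lambda)$. Therefore
$$v\cdot U_i\le(-6s_{j-1}+2\epsilon)+\Big(2s_{j-1}-\frac{M_i}{4\lambda}\Big)+2(2\kappa M_i+\epsilon)\le-4s_{j-1}+4\epsilon\le-4\epsilon .$$
The normalized vector passes the test after stage $j$.

*Step 5: any successful test gives zero regret.* Let $v$ be the weight found at the first success, whichever stage produced it. At that time $v\cdot X_i\le v\cdot U_i+\epsilon\le-\epsilon$ for every $i\in N$. The fresh copy of Algorithm 1 adds at most $\epsilon$. Hence
$$\min_dX_{i,d}(T)\le v\cdot X_i(T)\le0\qquad\text{for all } i\in N,$$
and $R_T=0$. Together with Step 2, this proves the second claim. ∎

### A.6 Proof of the minimax theorem

Part 1 of Theorem 8 combines Theorem 1 with parts 1 and 2 of Corollary 6.

For part 2 with $\Delta>0$, apply Theorem 7 with $\lambda=\lceil8/\Delta\rceil$.

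For $\Delta=0$, both bounds are due to Guan and Xu (2026b). Their reward-doubling Poly-INF has expected Pareto regret at most $100\sqrt{KT}$ on every sequence. For fixed $K\ge4$, $D\ge2$ and all sufficiently large $T$, their zero-loss construction gives every policy a sequence on which its expected regret is $\Omega(\sqrt{KT})$. As noted in Section 3, that sequence has a coordinate that is constant in time. It therefore belongs to the class defining $\mathcal V^{\rm sto}(0)$. ∎
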